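# Polylogarithmic evaluation complexity of nonmonotone adaptive regularization and steepest descent for convex unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould and Toint [*Evaluation complexity of adaptive cubic regularization methods for convex unconstrained optimization*, Optim. Methods Softw. 27 (2012)] bounded the cost of basic adaptive cubic regularization by $\mathcal O(\epsilon^{-1})$ on convex objectives, and by a multiple of the condition number on strongly convex ones. We show that, in every fixed dimension, both bounds become polylogarithmic if the regularization weights are chosen differently and all steps are accepted. The resulting method is plain steepest descent with positive adaptive stepsizes. On any convex function of $n$ variables with a Lipschitz gradient and a minimizer, it needs $(\log\epsilon^{-1})^{\mathcal O(n)}$ gradient evaluations. No growth condition or higher smoothness is assumed, and $n$ can be replaced by the number of directions of low curvature. On strongly convex objectives with Lipschitz Hessians, a final second-order phase gives a total cost that is polylogarithmic in all condition numbers, plus $\log\log\epsilon^{-1}$. In contrast, we construct a convex function of two variables with bounded level sets on which every monotone exact-Hessian variant needs $\epsilon^{-1/6+o(1)}$ iterations, whatever its weights.

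**Keywords:** cubic regularization, steepest descent, nonmonotone methods, convex optimization

## 1. Introduction

Adaptive regularization with cubics (ARC) [4,13] minimizes a smooth function $f:\mathbb R^n\to\mathbb R$ by repeatedly decreasing the model

$$m_k(s)\overset{\rm def}{=}f(x_k)+s^{\rm T}g_k+\tfrac12s^{\rm T}B_ks+\tfrac13\sigma_k\|s\|^3. \tag{1}$$

Here $g_k=g(x_k)=\nabla f(x_k)$, the norm is Euclidean, and $B_k$ is a symmetric matrix. A ratio test rejects steps that do not decrease $f$ sufficiently, and also governs the weight $\sigma_k>0$.

Cartis, Gould and Toint [5] studied the number of evaluations needed to achieve

$$f(x_k)-f_*\le\epsilon \tag{2}$$

when $f$ is convex with minimum value $f_*$. They proved a bound of order $\epsilon^{-1}$ for arbitrary bounded $B_k$, and of order $\epsilon^{-1/2}$ when $B_k$ is the Hessian $H(x_k)$. Two of their observations motivate this paper.

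First, their example of slow convergence has unbounded level sets, and is slow only because $\sigma_k$ is kept away from zero [5, §3.3]. This leaves open how much a free choice of weights can achieve. Second, for strongly convex $f$, they use steepest-descent-like decrease to reach the region of quadratic convergence, and summarize the total cost as $\mathcal O(|\log\kappa|+\log|\log\epsilon|)$, where $\kappa$ measures conditioning. The constant multiplying $|\log\kappa|$ is, however, proportional to the condition number of the Hessian [5, Corollary 3.5]. One may ask whether steepest descent steps can reach that region at a cost involving only logarithms of condition numbers.

We show that they can. Take $B_k=0$ in (1), minimize the model, and accept every step. This gives

$$x_{k+1}=x_k-h_kg_k,\qquad h_k=(\sigma_k\|g_k\|)^{-1/2}, \tag{3}$$

so that choosing a weight is the same as choosing a positive stepsize. Our rule increases the stepsize geometrically until the iterates stop travelling, and then decreases it geometrically. Whenever the gradient becomes much larger than it was at the start of such a sweep, the sweep is suspended and the same rule is used to reduce the gradient again.

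To state the rule, let $\kappa_{\rm H}$ be a Lipschitz constant of $g$. Given an integer $\ell\ge1$, set

$$K\overset{\rm def}{=}2^{10},\qquad \delta\overset{\rm def}{=}2^{-25}\ell^{-1/2},\qquad M\overset{\rm def}{=}\frac{8K^2}{\delta^2}=2^{73}\ell,\qquad \tau_j\overset{\rm def}{=}\frac{2^j}{\kappa_{\rm H}}. \tag{4}$$

The *duration* of a part of the computation is the sum of all stepsizes used in it, including those in nested calls.

**ALGORITHM 1.1 (Nested sweeps).** *The following procedures act on a single current iterate $x$, initially $x_0$.*

**Reduce$(G)$.** *While $\|g(x)\|>G$, perform a Sweep.*

**Sweep.** *Set the local variables $a=x$ and $\gamma=\|g(a)\|$.*

1. *For $j=0,1,\ldots$, perform Block$(j,\gamma)$. Stop after the first block at whose end*
$$\|x-a\|\le\tfrac14\gamma t, \tag{5}$$
*where $t$ is the duration of this sweep so far. Let $J$ be the index of that block.*
2. *For $j=J-1,\ldots,0$, perform Block$(j,\gamma)$.*

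**Block$(j,\gamma)$.** *Repeat the following pair of operations until the duration of this block is at least $\tau_j$.*

1. *Replace $x$ by $x-(\tau_j/M)g(x)$.*
2. *Call Reduce$(K\gamma)$.*

The algorithm generates one sequence of the form (3), with one gradient evaluation per iterate. It never undoes a step, uses no function values, and has no parameter depending on $n$.

Our main result, Theorem 2.6, is that a suitable call of Reduce achieves (2) within

$$(C\ell)^{9n+5}\ \text{ iterations},\qquad \ell=\left\lceil\log_2\frac{256\,\kappa_{\rm H}D^2}{\epsilon}\right\rceil, \tag{6}$$

where $D$ bounds the initial distance to a minimizer and $C$ is an absolute constant. The same algorithm adapts to the number of directions of low curvature. In particular, near a minimizer, $n$ can be replaced by the nullity of the Hessian there.

Earlier general results on accelerating (3) give polynomial rates. The silver schedule of Altschuler and Parrilo [1] has error $\mathcal O(k^{-\log_2(1+\sqrt2)})$, which is optimal for predetermined stepsizes [10]. An adaptive rule improves the exponent from about $1.272$ to $1.275$ [17]. These bounds are independent of $n$, and classical lower bounds rule out a superpolynomial rate that is uniform in $n$ [12]. Cutting-plane methods need only $\mathcal O(n\log\epsilon^{-1})$ evaluations [12], but do so by maintaining a localization set. To our knowledge, (6) is the first superpolynomial convergence guarantee for (3) that covers all smooth convex functions with a minimizer in a given dimension.

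The closest results require additional structure. Oymak [14] obtained logarithmic dependence on conditioning for Hessians with two clusters of eigenvalues. Kelner et al. [11] interleave long and short steps recursively, and obtain polylogarithmic dependence for sums of well-conditioned functions acting on mutually orthogonal subspaces. Related recursions are used for stiff differential equations [8]. Davis, Drusvyatskiy and Jiang [7] proved local nearly linear convergence under fourth-order growth, with a smaller power of the logarithm than ours; see also [6]. We borrow the interleaving of long and short steps from these works, and geometric stepsize decay from subgradient methods [9].

The new ingredient is a geometric bound on the depth of the recursion. Seen from the current iterate, the starting points of the suspended sweeps lie in directions whose pairwise angles are almost right or obtuse. Only $\mathcal O(n)$ such directions fit in $\mathbb R^n$.

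Section 2 analyses Algorithm 1.1 on convex and strongly convex objectives. Section 3 gives the lower bound for monotone second-order variants, and Section 4 lists some remaining questions. Where possible, assumptions carry the same labels as in [5].

## 2. The complexity of the nested sweep algorithm

Throughout this section, we assume that $f$ has a minimizer $x_*$ and satisfies

$$\textbf{AF.1}\qquad f\in C^1(\mathbb R^n),$$

$$\textbf{AF.4}\qquad \|g(x)-g(y)\|\le\kappa_{\rm H}\|x-y\|\quad\text{for all }x,y\in\mathbb R^n,$$

$$\textbf{AF.7}\qquad f\text{ is convex}.$$

### 2.1 Properties of the gradient flow

Let $\Phi_t(x)$ be the solution at time $t$ of $\dot z=-g(z)$, $z(0)=x$. The flow is used only in the analysis. Its properties below are classical [2,3], and we include their short proofs.

**LEMMA 2.1.** *Let $x,u\in\mathbb R^n$ and $t'\ge t>0$. The function $s\mapsto\|g(\Phi_s(x))\|$ is nonincreasing, and*

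$$\|\Phi_t(x)-\Phi_t(u)\|\le\|x-u\|,\qquad \|\Phi_t(x)-x\|\le t\|g(x)\|, \tag{7}$$

$$\|g(\Phi_t(x))\|^2\le\|g(u)\|^2+\|x-u\|^2/t^2, \tag{8}$$

$$t\|g(\Phi_t(x))\|\le\|\Phi_t(x)-x\|\le2\|\Phi_{t'}(x)-x\|. \tag{9}$$

*Proof.* Monotonicity of $g$ gives the first inequality in (7). Applying it with $u=\Phi_h(x)$, dividing by $h$ and letting $h\downarrow0$ shows that the gradient norm does not increase along the flow. The second inequality in (7) follows.

With $z=\Phi_s(x)$, convexity gives

$$\frac{\rm d}{{\rm d}s}\Big[\|z-u\|^2+2s\big(f(z)-f(u)\big)\Big]\le-2s\|g(z)\|^2.$$

Integrating over $[0,t]$, and now writing $z=\Phi_t(x)$, we obtain

$$\|z-u\|^2+2t\big(f(z)-f(u)\big)+t^2\|g(z)\|^2\le\|x-u\|^2. \tag{10}$$

Since $f(z)-f(u)\ge g(u)^{\rm T}(z-u)$, the first two terms sum to at least $-t^2\|g(u)\|^2$. This proves (8). The choice $u=z$ in (10) gives the first inequality in (9). The choice $u=\Phi_{t'}(x)$, for which $f(u)\le f(z)$, gives $\|z-u\|\le\|x-u\|$ and hence the second. ∎

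Steepest descent follows the flow up to an error whose square is controlled by the sum of squared step lengths. This holds even for stepsizes far above $1/\kappa_{\rm H}$. Estimates of this kind are standard for monotone operators [15].

**LEMMA 2.2.** *Consider consecutive steps (3) leading from $y$ to $y'$, with total duration $t$. Let $u\in\mathbb R^n$, and suppose that $G_k\ge\max(\|g_k\|,\|g(u)\|)$ for each of these steps. Then*

$$\|y'-\Phi_t(u)\|^2\le\|y-u\|^2+2\sum_kh_k^2G_k^2.$$

*Proof.* As the gradient norm does not increase along the flow, it suffices to treat one step. With $z=\Phi_s(u)$, monotonicity of $g$ gives

$$\frac{\rm d}{{\rm d}s}\|x_k-sg_k-z\|^2=-2(g_k-g(z))^{\rm T}(x_k-z)+2s(g_k-g(z))^{\rm T}g_k\le4sG_k^2.$$

Integrate over $[0,h_k]$. ∎

### 2.2 The effect of one sweep

We call $\gamma$ the *level* of a sweep and $J$ its *peak*. Its *own steps* are those taken directly by its blocks. Its *children* are the sweeps started directly by the calls of Reduce in those blocks. Thus every child has level greater than $K\gamma$, and every own step starts where $\|g\|\le K\gamma$.

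Assign to an own step of stepsize $h$ the *charge* $2(K\gamma h)^2$. The charge of any part of the computation is the sum of the charges of all its steps, including nested ones. Suppose that a part of a sweep of level $\gamma$ leads from $y$ to $y'$, with duration $t$ and charge $Q$. Lemma 2.2 then gives

$$\|y'-\Phi_t(u)\|^2\le\|y-u\|^2+Q\qquad\text{whenever }\|g(u)\|\le K\gamma. \tag{11}$$

The next lemma shows that a sweep halves the gradient norm while incurring little charge.

**LEMMA 2.3.** *Consider a sweep of level $\gamma$ starting at $a$. Suppose that some point $u$ satisfies*

$$\|g(u)\|\le\gamma/8\qquad\text{and}\qquad64\|a-u\|\le\gamma\tau_\ell, \tag{12}$$

*and let $d_j\overset{\rm def}{=}\delta\gamma\tau_j$. Then the sweep terminates and has the following properties.*

(i) *Its peak satisfies $\gamma\tau_J\le64\|a-u\|$, and so $J\le\ell$.*

(ii) *Each of its blocks of index $j$ has duration in $[\tau_j,2\tau_j]$ and charge at most $d_j^2$. Consequently, at any moment when $j$ is the largest block index it has begun, the sweep has accumulated duration at most $6\tau_j$ and charge at most $2d_j^2$.*

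(iii) *It ends at a point where $\|g\|\le\gamma/2$.*

(iv) *Each own step is followed by at most $\ell$ children. Every child satisfies the hypothesis of this lemma. A child started in a block of index $j$, with level $\gamma'$ and peak $J'$, obeys*

$$\gamma'\tau_{J'}\le320\,d_j. \tag{13}$$

*Proof.* We use induction on $p\in\{0,\ldots,\ell\}$, proving the lemma for sweeps that satisfy (12) with $\tau_p$ in place of $\tau_\ell$. By AF.4,

$$\|a-u\|\ge\tfrac78\gamma\tau_0, \tag{14}$$

so there is no such sweep for $p=0$. Let $p\ge1$, and assume the result for $p-1$.

**A single block.** Suppose that a block of index $j\le p$ starts within distance $4d_j$ of a point $v$ with $\|g(v)\|\le\gamma$. We claim that it terminates and satisfies the assertions about blocks and children in (ii) and (iv).

Take its own steps and children in chronological order. We show inductively that, after each, the charge of the block is at most $d_j^2$. All estimates below apply to any initial portion of this list.

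When a child of level $\gamma'>K\gamma$ starts, (11) places it within $\sqrt{17}\,d_j\le5d_j$ of a point on the flow from $v$. The gradient norm there is at most $\gamma\le\gamma'/8$. Moreover, $320d_j\le\gamma'\tau_{p-1}$. The induction hypothesis on $p$ therefore applies. The child terminates, halves its gradient norm and satisfies (13). Its duration lies in $[\tau_{J'},6\tau_{J'}]$, and its charge is at most

$$2\delta^2(\gamma'\tau_{J'})^2. \tag{15}$$

After an own step, AF.4 bounds the gradient norm by $(1+2^j/M)K\gamma\le2^\ell K\gamma$. The levels of the ensuing children exceed $K\gamma$ and decrease by a factor of at least two each time. Hence there are at most $\ell$ of them. By (13), their total duration is at most

$$6\cdot320\,d_j\cdot\frac{2}{K\gamma}\le\frac{\tau_j}{2}.$$

An own step has duration $\tau_j/M\le\tau_j/2$, and is begun only when the duration of the block is below $\tau_j$. Thus the block has at most $M$ own steps, and its duration never exceeds $2\tau_j$.

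It remains to bound the charge. Put $s=K\gamma\tau_j/M$, so that an own step has charge $2s^2$, and note that $2s\le5d_j$. Call a child *high* if $\gamma'\ge8K\gamma$, and *low* otherwise. After an own step, the high children come first.

Let $y$ be the point from which an own step is taken, so that $\|g(y)\|\le K\gamma$. As long as the charge since $y$ is at most $4s^2$, (11) shows that a high child starts within $2s$ of a point on the flow from $y$. The gradient norm there is at most $\gamma'/8$. Part (i) for the child gives $\gamma'\tau_{J'}\le128s$, so by (15) its charge is at most $2^{15}\delta^2s^2\le s^2/\ell$. The charge since $y$ therefore stays below $4s^2$ through all the high children. In total, own steps and high children contribute at most

$$4Ms^2=\frac{4K^2\gamma^2\tau_j^2}{M}=\tfrac12d_j^2.$$

For the low children, use (13), (15), $\gamma'<8K\gamma$ and $\sum\tau_{J'}\le2\tau_j$. Their total charge is at most

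$$2\delta^2\cdot320d_j\cdot8K\gamma\cdot2\tau_j=10240\,K\delta\,d_j^2\le\tfrac12d_j^2.$$

This completes the chronological induction and proves the claim.

**The ascending phase.** Let $j_*$ be the least index with $\gamma\tau_{j_*}\ge32\|a-u\|$. By (14), $j_*\ge1$. Hence $\gamma\tau_{j_*}\le64\|a-u\|$ and $j_*\le p$.

Apply the claim successively to the ascending blocks of index $j\le j_*$, taking $v$ on the flow from $a$. This is legitimate by (11), since $\sum_{i<j}d_i^2\le d_j^2$. At the end of block $j$, the duration $t$ of the sweep is at least $\tau_j$, and

$$\|x-\Phi_t(a)\|\le2d_j. \tag{16}$$

By (7), $\|\Phi_t(a)-a\|\le2\|a-u\|+\gamma t/8$. If block $j_*$ is reached, then at its end

$$\|x-a\|\le\left(\tfrac1{16}+\tfrac18+2\delta\right)\gamma t\le\tfrac14\gamma t.$$

Thus $J\le j_*$, which proves (i).

**The descending phase.** We show, for $j=J,J-1,\ldots,0$, that the last block of index $j$ ends within $2d_j$ of a point $v_j$ satisfying

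$$\|g(v_j)\|^2\le\left[(\tfrac14+2\delta)^2+16\delta^2(J-j)\right]\gamma^2\le\gamma^2/9. \tag{17}$$

The last inequality uses $J\le\ell$ and (4). For $j=J$, take $v_J=\Phi_t(a)$ and combine (5), (9) and (16).

Given $v_j$ with $j\ge1$, the next block starts at a point $y$ with $\|y-v_j\|\le4d_{j-1}$, so the claim applies to it. Let $t'\ge\tau_{j-1}$ be its duration, and set $v_{j-1}=\Phi_{t'}(y)$. As $\|g(y)\|\le K\gamma$, (11) shows that the block ends within $d_{j-1}$ of $v_{j-1}$. By (8),

$$\|g(v_{j-1})\|^2\le\|g(v_j)\|^2+16\delta^2\gamma^2,$$

which proves (17) for $j-1$.

At the end of the sweep, AF.4 gives $\|g(x)\|\le\gamma/3+2\kappa_{\rm H}d_0\le\gamma/2$, which is (iii). The claim has now been applied to every block. This proves (iv) and, on summing geometric series, (ii). ∎

### 2.3 Bounding the depth of the recursion

The dimension has played no part so far. We introduce it through the following condition on a ball $\mathcal B$ centred at $x_*$.

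**AF.10** *There are a subspace $V$ of dimension $r$ and a constant $\mu_V\in(0,\kappa_{\rm H}]$ such that*

$$(g(x)-g(y))^{\rm T}(x-y)\ge\mu_V\|x-y\|^2$$

*for all $x,y\in\mathcal B$ with $\operatorname{dist}(x-y,V)\ge\frac14\|x-y\|$.*

This says that all directions of low curvature lie near $V$. **It always holds with $V=\mathbb R^n$, $r=n$ and $\mu_V=\kappa_{\rm H}$.** The algorithm does not use $V$, $r$ or $\mu_V$.

The counting argument in the next proof is a perturbed form of Rankin's bound on the number of vectors with pairwise nonpositive inner products [16].

**LEMMA 2.4.** *Suppose that an outermost sweep satisfies (12), and that AF.10 holds on a ball $\mathcal B$ containing its iterates. Then every sweep nested in it that has more than $3r$ ancestors has duration at most $1/\mu_V$.*

*Proof.* Consider the moment at which a sweep with $m>3r$ ancestors starts, and let $x$ be the current iterate. Number the ancestors $1,\ldots,m$ from the outside inwards. For ancestor $i$, let $a_i$ be its starting point and $\gamma_i$ its level. Let $t_i$ and $Q_i$ be its duration and charge so far, and $j_i$ the largest block index it has begun. Set

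$$R_i=\gamma_i\tau_{j_i},\qquad z_i=\Phi_{t_i}(a_i),\qquad b_i=a_i-x.$$

Lemma 2.3 applies to all these sweeps. Together with (11), it gives

$$\gamma_it_i\le6R_i,\qquad Q_i\le2\delta^2R_i^2,\qquad\|x-z_i\|\le2\delta R_i, \tag{18}$$

$$\gamma_{i+1}>K\gamma_i,\qquad R_{i+1}\le320\delta R_i\qquad(i<m). \tag{19}$$

**The lengths of the $b_i$.** During the first block of a sweep, AF.4 shows that the gradient norm grows by a factor of at most $(1+1/M)^M<K$. No child starts there, so $j_i\ge1$.

Test (5) failed at the end of ascending block $j_i-1$, at some duration $t'\in[\tau_{j_i}/2,t_i]$. By (16), $\|\Phi_{t'}(a_i)-a_i\|\ge(\frac18-\delta)R_i$. Using (7), (9) and (18), we deduce

$$\|a_i-z_i\|\ge R_i/17,\qquad R_i/20\le\|b_i\|\le7R_i. \tag{20}$$

**The angles between the $b_i$.** Let $i<k$. Apply (11) to the part of sweep $k$ executed so far, with $u=a_i$, to obtain

$$\|x-\Phi_{t_k}(a_i)\|^2\le\|b_k-b_i\|^2+Q_k.$$

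By (7), the left-hand side is at least $\|b_i\|^2-2\gamma_it_k\|b_i\|$. Since $Q_k\le\|b_k\|^2$, it follows that

$$b_i^{\rm T}b_k\le\|b_k\|^2+\gamma_it_k\|b_i\|.$$

Write $e_i=b_i/\|b_i\|$ and $c_{ik}=e_i^{\rm T}e_k$. Then (18)–(20) yield

$$c_{ik}\le\frac{\|b_k\|}{\|b_i\|}+\frac{\gamma_it_k}{\|b_k\|}\le140(320\delta)^{k-i}+120K^{-(k-i)}\le122K^{-(k-i)}.$$

Hence $\sum_{k\ne i}\max(c_{ik},0)\le244/1023<\frac14$ for each $i$. Also $\sum_{i\ne k}c_{ik}\ge-m$, because $\|\sum_ie_i\|^2\ge0$. Since $c^2\le2\max(c,0)-c$ on $[-1,1]$, we conclude that

$$\Big\|\sum_ie_ie_i^{\rm T}\Big\|_F^2=\sum_{i,k}c_{ik}^2\le m+\frac m2+m=\frac{5m}2, \tag{21}$$

where $\|\cdot\|_F$ is the Frobenius norm.

**Counting dimensions.** Suppose that $\tau_{j_m}>34/\mu_V$. By (19), the same is true of every $\tau_{j_i}$, and so (20) gives

$$\mu_V\|a_i-z_i\|>2\gamma_i\ge\|g(a_i)-g(z_i)\|.$$

Both $a_i$ and $z_i$ lie in $\mathcal B$, by (7) with $u=x_*$. Therefore AF.10 forces $\operatorname{dist}(a_i-z_i,V)<\frac14\|a_i-z_i\|$. By (18) and (20), $\operatorname{dist}(e_i,V)\le\frac14+50\delta$.

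If $P$ is the orthogonal projector onto $V$, it follows that $\|Pe_i\|^2\ge0.93$. The Cauchy–Schwarz inequality and (21) now give

$$(0.93m)^2\le\Big[\operatorname{trace}\Big(P\sum_ie_ie_i^{\rm T}\Big)\Big]^2\le\frac{5mr}2,$$

which contradicts $m>3r$.

Thus $\tau_{j_m}\le34/\mu_V$. By Lemma 2.3(ii) and (13), the sweep starting at $x$ has duration at most $6\cdot320\,\delta\tau_{j_m}/K\le1/\mu_V$. ∎

The cost of a sweep follows. From now on, $C\overset{\rm def}{=}2^{38}$.

**LEMMA 2.5.** *Under the conditions of Lemma 2.4, the outermost sweep takes at most $(\kappa_{\rm H}/\mu_V)(C\ell)^{9r+4}$ steps, including all nested ones.*

*Proof.* Every stepsize is at least $1/(M\kappa_{\rm H})$. By Lemma 2.4, a sweep with $3r+1$ ancestors therefore takes at most $M\kappa_{\rm H}/\mu_V$ steps in all.

By Lemma 2.3, any sweep has at most $(2\ell+1)M$ own steps, each followed by at most $\ell$ children. If each child takes at most $N\ge1$ steps, the sweep takes at most $(2\ell+1)M(1+\ell N)\le6\ell^2MN$. The total is thus at most

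$$\frac{\kappa_{\rm H}}{\mu_V}\,M\,(6\ell^2M)^{3r+1},$$

and the result follows from $M=2^{73}\ell$. ∎

### 2.4 Complexity on convex objectives

We can now prove our main result. Bounded level sets are not required.

**THEOREM 2.6.** *Let AF.1, AF.4 and AF.7 hold, and let $x_*$ be a minimizer of $f$ with $\|x_0-x_*\|\le D$. Given $0<\epsilon\le\kappa_{\rm H}D^2$, choose $\ell$ as in (6) and call Reduce$(\epsilon/(2D))$. Then all iterates lie in the ball $\mathcal B$ of radius $2D$ about $x_*$, and the algorithm stops at a point satisfying*

$$\|g(x)\|\le\frac{\epsilon}{2D}\qquad\text{and}\qquad f(x)-f_*\le\epsilon$$

*after at most*

$$(C\ell)^{9n+5} \tag{22}$$

*iterations, each requiring one new gradient. More generally, if AF.10 holds on $\mathcal B$, the iteration count is at most*

$$\frac{\kappa_{\rm H}}{\mu_V}(C\ell)^{9r+5}. \tag{23}$$

*In every dimension, it is also at most an absolute constant times $\ell\kappa_{\rm H}D^2/\epsilon$.*

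*Proof.* Suppose that an outermost sweep starts in $\mathcal B$. Its level exceeds $\epsilon/(2D)$, so $\gamma\tau_\ell\ge128D$ and (12) holds with $u=x_*$. By Lemma 2.3, the sweep halves the gradient norm, has duration at most $768D/\gamma$, and has charge at most

$$2\delta^2(128D)^2\le D^2/\ell.$$

Apply Lemma 2.2 from $x_0$ with $u=x_*$. By induction over the first $\ell$ outermost sweeps, all their iterates satisfy $\|x-x_*\|^2\le2D^2$. Since $\|g_0\|\le\kappa_{\rm H}D$, no more than $\ell$ such sweeps occur. At termination, convexity gives $f(x)-f_*\le\|g(x)\|\|x-x_*\|\le\epsilon$.

Lemma 2.5 now proves (23), and (22) is the case $V=\mathbb R^n$.

Finally, the levels of the outermost sweeps exceed $\epsilon/(2D)$ and at least halve each time. Their total duration is therefore at most $3072D^2/\epsilon$. Dividing by the smallest stepsize $1/(M\kappa_{\rm H})$ proves the last assertion. ∎

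Near a minimizer, only the degenerate directions affect the power of the logarithm.

**COROLLARY 2.7.** *In addition to the conditions of Theorem 2.6, let $f$ be twice continuously differentiable near $x_*$. Suppose that $H(x_*)$ has nullity $r<n$ and smallest positive eigenvalue $\lambda$. If $D$ is sufficiently small, independently of $\epsilon$, then the iteration count is at most*

$$32\,\frac{\kappa_{\rm H}}{\lambda}\,(C\ell)^{9r+5}.$$

*Proof.* Take $D$ so small that $\|H(x)-H(x_*)\|\le\lambda/32$ on $\mathcal B$, and let $V=\ker H(x_*)$. If $\operatorname{dist}(s,V)\ge\|s\|/4$, then $s^{\rm T}H(x)s\ge(\lambda/16-\lambda/32)\|s\|^2$ on $\mathcal B$. Integration along segments gives AF.10 with $\mu_V=\lambda/32$. ∎

Note that $f$ may be arbitrarily flat along $\ker H(x_*)$, and that $x_*$ need not be isolated.

### 2.5 Complexity on strongly convex objectives

Let us now assume that, for some $\mu>0$,

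$$\textbf{AF.9}\qquad f(y)\ge f(x)+g(x)^{\rm T}(y-x)+\frac\mu2\|y-x\|^2\quad\text{for all }x,y\in\mathbb R^n.$$

In this case $\ell$ need not depend on the accuracy. We write $\log_2^+t=\max(0,\log_2t)$.

**THEOREM 2.8.** *Let AF.1, AF.4 and AF.9 hold, and set $\ell=\lceil\log_2(64\kappa_{\rm H}/\mu)\rceil$. For any $\epsilon>0$, Reduce$(\epsilon)$ reaches a point with $\|g(x)\|\le\epsilon$ in at most*

$$(C\ell)^{9n+4}\left\lceil\log_2^+\frac{\|g_0\|}{\epsilon}\right\rceil \tag{24}$$

*iterations.*

*Proof.* By AF.9, an outermost sweep of level $\gamma$ starts within $\gamma/\mu$ of $x_*$. Hence (12) holds with $u=x_*$. The sweep halves the gradient norm by Lemma 2.3, and its cost is bounded by Lemma 2.5 with $V=\mathbb R^n$. ∎

To add a second-order phase, suppose that $f\in C^2(\mathbb R^n)$ and that, for some $L>0$,

$$\textbf{AF.6}'\qquad\|H(x)-H(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\mathbb R^n.$$

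**COROLLARY 2.9.** *Assume AF.6′ and the conditions of Theorem 2.8. Let $\zeta=\mu^2/L$ and $0<\epsilon\le\zeta/2$. Call Reduce$(\zeta/2)$, and thereafter take the steps that minimize (1) with $B_k=H(x_k)$ and $\sigma_k=L/2$. Then $\|g_k\|\le\epsilon$ after a total of at most*

$$(C\ell)^{9n+4}\left\lceil\log_2^+\frac{2L\|g_0\|}{\mu^2}\right\rceil+\left\lceil\log_2\log_2\frac\zeta\epsilon\right\rceil \tag{25}$$

*iterations.*

*Proof.* Theorem 2.8 accounts for the first term. In the second phase, $(H(x_k)+\sigma_k\|s_k\|I)s_k=-g_k$, so that $\|s_k\|\le\|g_k\|/\mu$. By AF.6′,

$$\|g_{k+1}\|\le(L/2+\sigma_k)\|s_k\|^2\le\|g_k\|^2/\zeta.$$

After $i$ such steps, the gradient norm is at most $2^{-2^i}\zeta$. ∎

Bounds for (2) follow from $f(x)-f_*\le\|g(x)\|^2/(2\mu)$.

#### 2.5.1 Remarks on the bounds

In (25), the condition numbers $\kappa_{\rm H}/\mu$ and $L\|g_0\|/\mu^2$ appear only inside logarithms. Compared with [5, Corollary 3.5], the factor $\kappa_{\rm H}/\mu$ has been replaced by a dimension-dependent power of its logarithm. That power is $(\kappa_{\rm H}/\mu)^{o(1)}$ for fixed $n$, and more generally whenever $n=o(\ell/\log\ell)$.

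The algorithm needs an upper bound on $\kappa_{\rm H}$, and either an upper bound on $D$ or a lower bound on $\mu$. Crude estimates suffice, since they enter (22) and (24) logarithmically. The numerical constants in (4) were chosen to keep the proofs short, and we make no claim of practical efficiency for them.

## 3. A lower bound for monotone second-order variants

One might expect that ARC with exact Hessians and well-chosen weights would do at least as well as Algorithm 1.1. We show that this is false as long as the objective is required to decrease.

Consider any sequence satisfying

$$x_{k+1}=x_k+\alpha_ks_k,\qquad(H(x_k)+\lambda_kI)s_k=-g_k,\qquad f(x_{k+1})\le f(x_k), \tag{26}$$

where $\lambda_k\ge0$ and $\alpha_k\in[0,1]$. These parameters may be chosen with complete knowledge of $f$. The class includes ARC with exact Hessians, exact model minimization and arbitrary weights: take $\lambda_k=\sigma_k\|s_k\|$, with $\alpha_k=0$ on unsuccessful iterations. It also includes exact trust-region methods and Newton's method with backtracking.

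Let $w$ and $\psi$ be the $C^2$ functions that vanish on $(-\infty,0]$ and satisfy

$$w''(t)=6\min(t,1),\qquad\psi(t)=t\,{\rm e}^{-1/t}\qquad(t>0).$$

With $e=(1,0)^{\rm T}$, define

$$f(x)=w(\|x\|-1)+\psi(1-e^{\rm T}x),\qquad x\in\mathbb R^2. \tag{27}$$

The following result is proved in the appendix.

**THEOREM 3.1.** *The function (27) is convex, has bounded level sets, and satisfies AF.4 and AF.6′. Its unique minimizer is $e$, and $f_*=0$. Let $x_0$ be sufficiently close to $e$, outside the closed unit disc and not a multiple of $e$. Then, for each $q<1/6$ and all sufficiently small $\epsilon$, every sequence (26) needs at least $\epsilon^{-q}$ iterations to achieve (2).*

We make three comments on this example.

- Theorem 2.6 applies to (27). On one and the same function, steepest descent with our stepsizes has polylogarithmic cost, while every method (26) has at least polynomial cost.
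- Unlike the example in [5, §3.3], the slow convergence here occurs with bounded level sets, and cannot be cured by letting $\sigma_k$ tend to zero. We do not show that the exponent $1/2$ of [5] is attained.
- The mechanism resembles the Maratos effect in constrained optimization. The steps (26) never enter the unit disc, so the iterates must travel around it, and a long tangential step increases $f$. Algorithm 1.1 accepts such increases and repairs them.

## 4. Conclusions

In any fixed dimension, the choice of regularization weights alone gives first-order ARC a polylogarithmic evaluation complexity on smooth convex problems, once the acceptance test is removed. Equivalently, steepest descent with suitable positive stepsizes converges faster than any polynomial rate, without a growth condition. For strongly convex problems, the region of quadratic convergence can be reached at a cost that involves only logarithms of condition numbers. No choice of weights gives a polylogarithmic bound for monotone exact-Hessian ARC on convex objectives, even in the plane.

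Several questions remain. We do not know whether the power of the logarithm in (22) must grow with $n$. Nor do we know whether a polylogarithmic bound is possible for monotone steepest descent, or for nonmonotone methods that use exact Hessians at every iteration. It would also be useful to find a version of Algorithm 1.1 with moderate constants.

## Appendix

*Proof of Theorem 3.1.* For $t>0$,

$$\psi'(t)=(1+1/t)\,{\rm e}^{-1/t},\qquad\psi''(t)=t^{-3}{\rm e}^{-1/t}.$$

Thus $w$ and $\psi$ are convex and nondecreasing, with bounded and Lipschitz continuous second derivatives. As $w(\|x\|-1)$ vanishes on the unit disc, $f$ is convex and satisfies AF.4 and AF.6′. It is also coercive and nonnegative, and vanishes only at $e$.

Write $\Psi=\psi''$. This function increases on $[0,\frac13]$ and dominates $\psi$ and $\psi'$ there. The derivative of $\Psi^{1/6}$ tends to zero at the origin. We may therefore fix $\bar v\in(0,\frac13]$ such that $\Psi(\bar v)\le1$ and $v\mapsto v-2\Psi(v)^{1/6}$ is increasing on $[0,\bar v]$.

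For a point outside the closed unit disc, write

$$x=(1+\rho)\nu,\qquad\|\nu\|=1,\qquad v=1-e^{\rm T}\nu,\qquad t=1-e^{\rm T}x.$$

The level sets of $f$ shrink to $e$. Hence, if $x_0$ is close enough to $e$, every such point with $f(x)\le f(x_0)$ has $\rho\le1$ and $v\le\bar v$. It then satisfies $w(\rho)=\rho^3$ and $t\le v\le t+\rho$.

**One iteration.** Consider a step (26) from such a point $x$ to $x^+=x+\alpha s$. Let $\nu_\perp$ be a unit vector orthogonal to $\nu$, and set

$$A=(6\rho+\lambda)\nu\nu^{\rm T}+\Big(\frac{3\rho^2}{1+\rho}+\lambda\Big)\nu_\perp\nu_\perp^{\rm T}.$$

Then $H(x)+\lambda I=A+\psi''(t)ee^{\rm T}$ and $g(x)=3\rho^2\nu-\psi'(t)e$. With $\beta=\psi'(t)-\psi''(t)e^{\rm T}s$, the equation for $s$ becomes

$$s=-\frac{3\rho^2}{6\rho+\lambda}\,\nu+\beta A^{-1}e. \tag{A1}$$

Substituting (A1) into the definition of $\beta$ gives

$$\beta\big(1+\psi''(t)\,e^{\rm T}A^{-1}e\big)=\psi'(t)+\psi''(t)\frac{3\rho^2}{6\rho+\lambda}\,e^{\rm T}\nu,$$

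and so $0\le\beta\le2\Psi(v)$. It follows from (A1) that

$$\nu^{\rm T}x^+\ge1+\rho/2,\qquad|\nu_\perp^{\rm T}x^+|\le2\Psi(v)/\rho^2. \tag{A2}$$

In particular, all iterates remain outside the closed unit disc.

Let $\rho^+$ and $v^+$ correspond to $x^+$. Since $(\rho^+)^3\le f(x^+)\le f(x)\le\rho^3+\Psi(v)$, we also have

$$|\nu_\perp^{\rm T}x^+|^2\le(1+\rho^+)^2-1\le3\big(\rho^3+\Psi(v)\big)^{1/3}. \tag{A3}$$

Use (A3) when $\rho^3\le\Psi(v)$, and (A2) otherwise. In both cases, $|\nu_\perp^{\rm T}x^+|\le2\Psi(v)^{1/6}$. As $\nu^{\rm T}x^+\ge1$, the same bound holds for the angle between $x$ and $x^+$. Therefore

$$v^+\ge v-2\Psi(v)^{1/6}. \tag{A4}$$

**Counting iterations.** If $f(x_k)\le\epsilon$, then $\rho_k\le\epsilon^{1/3}$ and $t_k\le\psi^{-1}(\epsilon)$. Hence

$$v_k\le\theta\overset{\rm def}{=}\psi^{-1}(\epsilon)+\epsilon^{1/3}=\frac{1+o(1)}{\ln(1/\epsilon)}.$$

Fix $\eta>0$ and put $\theta'=(1+\eta)\theta$. Since $v_0>0$, we have $\theta'\le v_0$ for all small $\epsilon$. By (A4) and the choice of $\bar v$, the quantity $\min(v_k,\theta')$ decreases by at most $2\Psi(\theta')^{1/6}$ per iteration. Reaching $v_k\le\theta$ thus requires

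$$k\ge\frac{\eta\theta}{2\Psi(\theta')^{1/6}}=\epsilon^{-\frac1{6(1+\eta)}+o(1)}.$$

Choosing $\eta$ so that $q<1/(6(1+\eta))$ completes the proof. ∎
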